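# Limits to the Compression of Graph Cut Transduction, Its Relaxations, and Multicommodity Flows

Claude

*Autonomous unpublished manuscript*

## Abstract

De Bie and Cristianini (2006) proposed to speed up graph cut transduction by shrinking the problem, through pre-clustering, aggregation of constraints, and restriction to a subspace. We ask how far a graph can be shrunk when the $k$ points that will carry label information are known, but the information itself is not. For the spectral relaxation, polynomially many bits in $k$ suffice. We prove that this fails for three tighter cost functions, whatever method of compression is used.

For the linear programming relaxation of the cut problem with inequivalence constraints, every constant approximation factor requires size $2^{k^{\Omega(1)}}$. Hence flow sparsifiers of constant quality and polynomial size do not exist. For the minimum cut, a factor $1+\epsilon$ requires size $k^{\Omega(1/\epsilon^2)}$, which rules out cut sparsifiers of size $\mathrm{poly}(k/\epsilon)$. For the semi-definite (SDP) relaxations of normalized cut and max-cut, a fixed small error requires size $2^{\Omega(k)}$.

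**Keywords:** transduction, graph cut, vertex sparsifier, multicommodity flow, semi-definite programming, lower bound

## 1. Introduction

Consider a finite sample $V$ with a symmetric, nonnegative affinity matrix $\mathbf A$, viewed as a weighted graph $G$. A subset $T$ of $k$ points, the *terminals*, will receive label information. The other points are unlabeled, and there may be arbitrarily many of them.

**Graph cut transduction** The label information, which we call a *query*, is either a labeling of $T$ or a set of weighted inequivalence constraints between terminals. Each query $y$ defines a cut problem on $G$. We write $F_G(y)$ for the optimum of that problem, or of a relaxation of it.

**Compression before the labels are known** De Bie and Cristianini (2006) reduce such problems by merging points, by aggregating constraints with a matrix $\mathbf W$, and by confining the solution to the column space of a matrix $\mathbf R$. They leave open how best to make these reductions. Neither their pre-clustering nor their eigenvector subspace uses the labels. This suggests the following question: can one reduction, of size polynomial in $k$, serve all queries?

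A *summary of quality $q$* is any description from which one can recover numbers $\widehat F(y)$ with

$$F_G(y)\le \widehat F(y)\le qF_G(y)\qquad\text{for all queries } y.$$

Running time is not restricted. If $\widehat F=F_H$ for a graph $H$ containing $T$, then $H$ is a *sparsifier*. Its other vertices and its weights need bear no relation to $G$.

### 1.1 Cut and Flow Cost Functions

Throughout, $\|\cdot\|$ is the maximum norm and $|\cdot|$ the Euclidean norm. For $u:V\to\mathbb R^p$, put

$$\mathrm{cost}(u)=\sum_{\{i,j\}}\mathbf A(i,j)\,\|u(i)-u(j)\|.$$

For $y\in\{-1,1\}^T$, let $\mathrm{cut}_G(y)$ be the least weight of a cut that respects $y$ (Blum and Chawla, 2001). By thresholding, $2\,\mathrm{cut}_G(y)$ is the least cost of a real-valued extension of $y$.

Given weights $b(t,t')\ge0$ on inequivalence constraints, one can minimize the weight of a cut divided by the weight of the constraints it satisfies (Cucuringu et al., 2016). Every finite pseudometric embeds isometrically in the maximum norm, so the standard linear programming relaxation of this ratio is

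$$\mathrm{flow}_G(b)=\inf_{p,\;u:V\to\mathbb R^p}\ \frac{\mathrm{cost}(u)}{\sum_{\{t,t'\}}b(t,t')\|u(t)-u(t')\|}.\tag{1}$$

By duality, this is the largest multiple of the demands $b$ that can be routed simultaneously in $G$. Sparsifiers for these two costs are known as *cut sparsifiers* and *flow sparsifiers*.

Quality $O(\log k/\log\log k)$ is attainable on the terminals alone (Moitra, 2009; Leighton and Moitra, 2010). Without extra vertices, a power of $\log k$ is necessary (Charikar et al., 2010; Makarychev and Makarychev, 2010). A central question since then has been whether polynomially many extra vertices allow constant quality, or even quality $1+\epsilon$.

Positive results are known when the non-terminals form an independent set (Andoni et al., 2014), and for cuts in planar graphs (Chen and Tan, 2025). Others bound the size in terms of the total integer capacity at the terminals (Chuzhoy, 2012; Kratsch and Wahlström, 2012).

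The known superpolynomial lower bounds concern exact sparsifiers (Krauthgamer and Rika, 2013; Krauthgamer and Mosenzon, 2023), or sparsifiers obtained by contraction (Chen and Tan, 2024, 2025). To our knowledge, unrestricted sparsifiers of quality $1+\epsilon$ and size $\mathrm{poly}(k/\epsilon)$ had not been excluded for either cost.

### 1.2 Paper Outline

- Section 2 reduces lower bounds to shattering and introduces the *lifting trick*. It builds a graph on which an arbitrarily prescribed set of queries is cheap.
- Section 3 contains the two main results. Flow sparsifiers of any constant quality need $2^{k^{\Omega(1)}}$ vertices (Theorem 6). Cut sparsifiers of quality $1+\epsilon$ need $k^{\Omega(1/\epsilon^2)}$ vertices (Theorem 8).
- Section 4 treats the relaxations of De Bie and Cristianini. The spectral relaxation has short summaries, while the SDP relaxations need $2^{\Omega(k)}$ bits (Theorem 10). So no small pair $\mathbf W,\mathbf R$ serves all labelings.

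## 2. The Lifting Trick

### 2.1 Shattering

**Definition 1** *A cost $F$ $q$-shatters a finite family $\mathcal Y$ of queries if there are $\alpha>0$ and $\beta>q\alpha$ such that, for every $\mathcal C\subseteq\mathcal Y$, some graph has $F_G\le\alpha$ on $\mathcal C$ and $F_G\ge\beta$ on $\mathcal Y\setminus\mathcal C$.*

To handle summaries that contain real numbers, we use a theorem of Goldberg and Jerrum (1995). Suppose concepts and instances are each described by at most $P$ reals. Suppose membership is expressed by an existential formula over the reals, with at most $P$ bound variables and $P$ polynomial inequalities of bounded degree. Then the concept class has VC dimension $P^{O(1)}$.

**Lemma 2** *If $F$ $q$-shatters $\mathcal Y$, summaries of quality $q$ need $|\mathcal Y|$ bits in the worst case. If $F$ is the cut or flow cost, sparsifiers of quality $q$ need $|\mathcal Y|^{\Omega(1)}$ vertices in the worst case.*

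**Proof** A summary determines $\mathcal C=\{y\in\mathcal Y:\widehat F(y)<\beta\}$, and there are $2^{|\mathcal Y|}$ such sets.

For a graph $H$ on $n$ vertices, $F_H(y)<\beta$ asserts the existence of a cut or a pseudometric with certain properties. This is an existential formula in the weights of $H$ and the query, with $P=n^{O(1)}$. If $n$ vertices always suffice, the resulting class shatters $\mathcal Y$, so $|\mathcal Y|\le n^{O(1)}$. ■

### 2.2 One Block of Coordinates per Query

We give each query $c\in\mathcal C$ its own block of coordinates, and let each edge between unlabeled points change only one block. A solution for $c$ can read its own block. It then pays nothing for the edges of other blocks, however many there are. An arbitrary solution must assemble its derivative from the separate blocks by the chain rule, and it pays for each contribution.

The construction takes the following data:

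- a probability measure $\pi$ on pairs $(x,t)\in\mathbb R^N\times T$, with $\int|x|\,d\pi<\infty$;
- a map $h:\mathbb R^L\to\mathbb R^L$ that is 1-Lipschitz in the maximum norm;
- for each $c$ in a finite set $\mathcal C$, labels $\ell_c:T\to\mathbb R^L$ and a linear map $\Lambda_c:\mathbb R^N\to\mathbb R^L$;
- for each $c\in\mathcal C$, a finite measure $\mu_c$ on pairs $(x,e)\in\mathbb R^N\times\mathbb R^L$, under which $e$ is bounded.

Write $\Lambda x=(\Lambda_cx)_{c\in\mathcal C}$. For a function on $(\mathbb R^L)^{\mathcal C}$, let $\partial_c$ denote its Jacobian with respect to block $c$.

**Lemma 3** *For every $\eta>0$ there is a finite graph with terminals $T$ and the following properties.*

*(a) Each $\ell_c$, $c\in\mathcal C$, has an extension $u$ with*

$$\mathrm{cost}(u)\le\int\|h(\Lambda_cx)-\ell_c(t)\|\,d\pi+\int\|e\|\,d\mu_c+\eta.$$

*(b) For every $p$ and every $u:V\to\mathbb R^p$, there is a smooth $\bar u:(\mathbb R^L)^{\mathcal C}\to\mathbb R^p$, bounded and with bounded derivative, such that*

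$$\int\|\bar u(\Lambda x)-u(t)\|\,d\pi+\sum_{c\in\mathcal C}\int\|\partial_c\bar u(\Lambda x)\,e\|\,d\mu_c\le\mathrm{cost}(u).$$

**Proof** We use positive parameters $\sigma,\kappa,K,\tau,\zeta$. For $z\in(\mathbb R^L)^{\mathcal C}$, obtain $[z]$ by clipping every coordinate to $[-K,K]$ and rounding it down to a multiple of $\zeta$. The unlabeled vertices are the finitely many values of $[z]$.

Let $\xi\sim\mathcal N(0,\sigma^2\mathbf I)$ be independent of everything else. Let $e^{(c)}$ equal $e$ in block $c$ and zero elsewhere. There are three kinds of edges, and parallel weights are added.

1. *Wires* join $t$ to $[\Lambda x+\xi]$. The weight of a pair is its probability under $\pi$ and $\xi$.
2. *Edges of type $c$* join $[\Lambda x+\xi]$ to $[\Lambda x+\xi+\tau e^{(c)}]$. The weight of a pair is $1/\tau$ times its measure under $\mu_c$ and $\xi$.
3. A *clique* joins every two terminals with weight $\kappa$.

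For (a), put $u(z)=h(z_c)$ on the unlabeled vertices. Edges of types other than $c$ cost nothing. Edges of type $c$ cost at most $\int(\|e\|+\zeta/\tau)\,d\mu_c$. The wires cost at most the first integral in (a) plus

$$\m{E}\big\|[\Lambda x+\xi]_c-\Lambda_cx\big\|,$$

which tends to zero as $\sigma,\zeta,1/K\to0$. The clique costs $O(\kappa)$.

For (b), let $\Delta=\max_{t,t'\in T}\|u(t)-u(t')\|$. Clip each coordinate of $u$ to the interval spanned by its values on $T$. This leaves the terminals unchanged and does not increase the cost. Set

$$\bar u(z)=\mathbb E\,u([z+\xi]).$$

By Jensen's inequality, the first integral in (b) is at most the cost of the wires.

Each coordinate of $\bar u$ is the Gaussian smoothing of a function with oscillation at most $\Delta$. Its second derivative in direction $e^{(c)}$ is therefore at most $\Delta|e|^2/\sigma^2$ in absolute value. Taylor's formula and Jensen's inequality give

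$$\|\partial_c\bar u(z)e\|\le\frac1\tau\,\mathbb E\big\|u([z+\xi+\tau e^{(c)}])-u([z+\xi])\big\|+\frac{\tau\Delta|e|^2}{\sigma^2}.$$

Put $z=\Lambda x$ and integrate against $\mu_c$. The first term becomes the cost of the edges of type $c$. If

$$\tau\sigma^{-2}\sum_c\int|e|^2\,d\mu_c\le\kappa,\tag{2}$$

the second terms sum to at most $\kappa\Delta$, which is at most the cost of the clique.

It remains to choose $\sigma,\kappa,1/K$ small, then $\tau$ to satisfy (2), and finally $\zeta$ small compared with $\tau$. ■

Smoothing an extension and then differentiating it is a classical device in Lipschitz extension theory (Johnson and Lindenstrauss, 1984). Makarychev and Makarychev (2010) connected that theory to sparsifiers. The use of separate blocks was suggested by homogenization, where thin cheap layers produce a prescribed surface energy (Braides and Kreutz, 2018).

## 3. Lower Bounds for Flows and Cuts

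### 3.1 Inequivalence Constraints: Flow Sparsifiers

We need two preliminary facts. The first supplies designs in the sense of Nisan and Wigderson (1994).

**Lemma 4** *For integers $a\ge1$ and $g\ge2$, a set of size $12g^2a$ has $2^a$ subsets of size $ga$, any two of which share at most $a$ elements.*

**Proof** Split the set into $ga$ parts of size $12g$. Form each subset by picking one random element from every part. Two subsets share $a$ or more elements with probability at most

$$\binom{ga}{a}(12g)^{-a}\le(\mathrm e/12)^a<4^{-a}.$$

A union bound over the pairs completes the proof. ■

The second replaces a sum of signs by a much smaller function. The two have the same conditional expectation given any few coordinates.

**Lemma 5** *For integers $1\le a\le w$, there is a function $\chi:\{-1,1\}^w\to\mathbb R$ with $|\chi|\le4\sqrt{aw}$ such that, for uniform $v$,*

$$\mathbb E[\chi(v)\mid v_I]=\sum_{i\in I}v_i\qquad\text{whenever }|I|\le a.$$

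**Proof** Let $S=\sum_iv_i$, and let $P$ be a polynomial of degree at most $a$. Hypercontractivity (O'Donnell, 2014, Chapter 9) gives

$$\|S\|_{L^{2a}}\le\sqrt{2aw},\qquad \|P\|_{L^2}\le\mathrm e^a\|P\|_{L^1}.$$

By Hölder's inequality and interpolation,

$$|\mathbb E\,SP|\le\|S\|_{L^{2a}}\,\|P\|_{L^1}^{1-1/a}\,\|P\|_{L^2}^{1/a}\le4\sqrt{aw}\,\|P\|_{L^1}.$$

The Hahn–Banach theorem extends $P\mapsto\mathbb E\,SP$ to all of $L^1$ with the same bound. Let $\chi\in L^\infty$ represent the extension. Every function of $v_I$ has degree at most $a$, so $\mathbb E[\chi\mid v_I]=\mathbb E[S\mid v_I]$. ■

**Theorem 6** *Let $q\ge1$, and let $r$ be the least even integer exceeding $14q$. Let $a$ be an integer with $2^a\ge12r^2$ and $k\ge r^{12r^4a}$. Then the flow cost $q$-shatters a family of*

$$2^{\lfloor 2^a/(12r^2)\rfloor}$$

*demands on $k$ terminals. In particular:*

1. *For fixed $q$ and large $k$, flow sparsifiers of quality $q$ need $2^{k^\gamma}$ vertices in the worst case, where $\gamma=\Omega\big(1/(q^4\log 2q)\big)$.*
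2. *Flow sparsifiers of polynomial or quasi-polynomial size have worst-case quality $\Omega\big((\log k)^{1/4}/(\log\log k)^{1/2}\big)$.*

**Proof** Put $w=r^2a$ and $N=12r^4a$.

*The queries.* By Lemma 4 with $g=r^2$, there is a family $\mathcal B$ of $2^a$ subsets of $\{1,\dots,N\}$, each of size $w$, with pairwise intersections of size at most $a$.

Apply Lemma 4 again, inside the set $\mathcal B$, with $g=r$ and with $\lfloor2^a/(12r^2)\rfloor$ in place of $a$. This gives a family $\mathcal Y$ of subsets of $\mathcal B$. It has the size stated in the theorem, and

$$|y\cap c|\le|y|/r\qquad\text{for distinct }y,c\in\mathcal Y.\tag{3}$$

Divide $[-1,1]^N$ into $r^N$ equal cubes and take their centers as terminals. Any surplus terminals are left isolated and play no role. Let $t(x)$ be the center of the cube containing $x$.

Let $x^B$ be $x$ with its coordinates in $B$ negated. The demand $b_y$ is the probability distribution of the pair $\{t,t^B\}$, where $t$ is a uniform center and $B$ is uniform in $y$.

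*The graph.* Fix $\mathcal C\subseteq\mathcal Y$. For $c\in\mathcal C$, index coordinates by the pairs $(B,\varepsilon)$ with $B\in c$ and $\varepsilon\in\{-1,1\}^B$. For $x\in\mathbb R^N$ and $v\in\{-1,1\}^N$, define

$$(\Lambda_cx)_{B,\varepsilon}=\sum_{i\in B}\varepsilon_ix_i,\qquad \chi_c(v)_{B,\varepsilon}=\chi\big((\varepsilon_iv_i)_{i\in B}\big),$$

with $\chi$ from Lemma 5. Then

$$\|\Lambda_cx\|=\max_{B\in c}\sum_{i\in B}|x_i|,\qquad\|\chi_c(v)\|\le 4w/r.$$

From now on, $x$ is uniform in $[-1,1]^N$, and $v$ is an independent uniform sign vector. Apply Lemma 3 with $h$ the identity, $\ell_c(t)=\Lambda_ct$, $\eta=w/r$, and

$$\pi=\mathrm{law}(x,t(x)),\qquad \mu_c=\mathrm{law}(x,\chi_c(v))+\tfrac1r\,\mathrm{law}(x,\Lambda_cv).$$

*Queries in $\mathcal C$.* Each coordinate of $x-t(x)$ is at most $1/r$ in absolute value. So Lemma 3(a) gives an extension of $\ell_c$ with cost at most

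$$\frac wr+\frac{4w}r+\frac wr+\frac wr=\frac{7w}r.$$

Since $r$ is even, $\mathbb E|t_i|=1/2$. The denominator of (1) for the demand $b_c$ is therefore

$$\mathbb E\|\Lambda_c(t-t^B)\|\ge\mathbb E\sum_{i\in B}2|t_i|=w.$$

Hence $\mathrm{flow}_G(b_c)\le7/r$.

*Queries outside $\mathcal C$.* Let $y\notin\mathcal C$, and let $u:V\to\mathbb R^p$ be arbitrary. Take $\bar u$ from Lemma 3(b), and put $U=\bar u\circ\Lambda$. The point $x^B$ is uniform, and $t(x^B)=t(x)^B$ almost surely. So for each $B\in y$,

$$\mathbb E\|u(t)-u(t^B)\|\le2\,\mathbb E\|U(x)-u(t(x))\|+\mathbb E\|U(x)-U(x^B)\|.\tag{4}$$

We bound the last term along a stationary random path, in the manner of the Maurey–Pisier argument (Pisier, 1986). Write $v|_B$ for $v$ with the coordinates outside $B$ set to zero.

Start at $x$ with velocity $v|_B$, and reflect at the faces of $[-1,1]^N$. At time 2 the position is $x^B$. At each fixed time, the position and velocity have the same joint law as $(x,v|_B)$. Indeed, each moving coordinate is a triangle wave of period 4 with uniform phase. The chain rule now gives

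$$\mathbb E\|U(x)-U(x^B)\|\le2\sum_{c\in\mathcal C}\mathbb E\big\|\partial_c\bar u(\Lambda x)\,\Lambda_c(v|_B)\big\|.\tag{5}$$

If $B\notin c$, then $B$ meets every member of $c$ in at most $a$ elements. Lemma 5 then yields

$$\Lambda_c(v|_B)=\mathbb E[\chi_c(v)\mid v_B].$$

If $B\in c$, we use instead $\Lambda_c(v|_B)=\mathbb E[\Lambda_cv\mid v_B]$. By (3), this second case occurs for at most a fraction $1/r$ of the sets $B\in y$.

Apply Jensen's inequality in each case and average over $B\in y$. For every $c\in\mathcal C$ we obtain

$$\mathbb E\big\|\partial_c\bar u(\Lambda x)\Lambda_c(v|_B)\big\|\le\int\|\partial_c\bar u(\Lambda x)e\|\,d\mu_c.$$

Together with (4), (5) and Lemma 3(b), this bounds the denominator of (1) by $2\,\mathrm{cost}(u)$. Hence $\mathrm{flow}_G(b_y)\ge1/2$. Since $1/2>q\cdot7/r$, the demands are $q$-shattered.

*The two consequences.* For the first, take $a=\lfloor\log k/(12r^4\log r)\rfloor$ and apply Lemma 2.

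For the second, take $a=\lceil C\log\log k\rceil$. The condition $k\ge r^{12r^4a}$ holds when $q$ is a sufficiently small multiple of $(\log k)^{1/4}/(\log\log k)^{1/2}$. A large constant $C$ makes $\log|\mathcal Y|$ exceed any prescribed power of $\log k$. ■

Andoni et al. (2014) give flow summaries of quality $1+\epsilon$ and size $2^{\mathrm{poly}(k)}$, for fixed $\epsilon$. Theorem 6 therefore determines the optimal number of bits as $2^{k^{\Theta(1)}}$ at every fixed quality $q>1$, apart from the dependence on the bit length of the weights.

### 3.2 Labels: Cut Sparsifiers

Here the terminals are points of $\mathbb R^N$, and a unit vector $y$ labels them by $\ell_y(t)=\mathrm{sign}\langle y,t\rangle$. Let $\varphi$ be the standard Gaussian density on $\mathbb R^N$, and define

$$J_{y,c}(\theta,x)=\frac1k\sum_{t\in T}\ell_y(t)\,\langle c,t\rangle\,\varphi(x-\theta t).$$

Integrated over $\theta$, this is the component along $c$ of a flow between the two classes of $\ell_y$. The next lemma makes this component small for all $y\ne c$ at once. It is proved in Appendix A.

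**Lemma 7** *Let $k$ be even and sufficiently large. Let $10k^{-1/4}\le\rho\le1/200$ and $N=\lfloor\ln k/(8\rho^2)\rfloor$. There are a set $T=-T$ of $k$ points in $\mathbb R^N$ and a set $\mathcal Y$ of $\mathrm e^{\Omega(N)}$ unit vectors, none orthogonal to a point of $T$, such that every $c\in\mathcal Y$ satisfies*

$$\frac1k\sum_{t\in T}\min\{1,|\langle c,t\rangle|\}\ge\frac12,\tag{6}$$

$$\int_0^\rho\!\!\int\max_{y\in\mathcal Y\setminus\{c\}}|J_{y,c}(\theta,x)|\,dx\,d\theta\le\frac\rho{16}.\tag{7}$$

**Theorem 8** *For large $k$ and $k^{-1/4}\le\epsilon\le1/2000$, the cut cost $(1+\epsilon)$-shatters $k^{\Omega(1/\epsilon^2)}$ labelings. Hence cut sparsifiers of quality $1+\epsilon$ need $k^{\Omega(1/\epsilon^2)}$ vertices in the worst case.*

**Proof** We may assume that $k$ is even; otherwise leave one terminal isolated, which does not affect the estimates in Appendix A. Put $\rho=10\epsilon$, take $T$ and $\mathcal Y$ from Lemma 7, and fix $\mathcal C\subseteq\mathcal Y$.

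Apply Lemma 3 with $L=1$, with $\Lambda_cx=\langle c,x\rangle$, and with $h$ the clipping to $[-1,1]$. Let $\pi$ be the law of $(\rho t+g,t)$, where $t$ is uniform in $T$ and $g$ is standard Gaussian. Under $\mu_c$, let $e=1$, and give $x$ the density

$$\int_0^\rho\max_{y\in\mathcal Y\setminus\{c\}}|J_{y,c}(\theta,x)|\,d\theta.$$

*Queries in $\mathcal C$.* The function $\psi(z)=\mathbb E\,h(z+g_1)$ is odd and increasing. For $|z|\le1$,

$$\psi'(z)=\Pr(|z+g_1|<1)\ge1/3.$$

Since $|h|\le1$, inequality (6) gives

$$\int|h(\Lambda_cx)-\ell_c(t)|\,d\pi=1-\mathbb E\,\psi(\rho|\langle c,t\rangle|)\le1-\rho/6.$$

By (7) and Lemma 3(a), for sufficiently small $\eta$,

$$2\,\mathrm{cut}_G(\ell_c)\le1-\rho/6+\rho/16+\eta\le1-\epsilon.$$

*Queries outside $\mathcal C$.* Let $u$ be a real-valued extension of $\ell_y$, with $y\notin\mathcal C$. Take $\bar u$ from Lemma 3(b), and put $U=\bar u\circ\Lambda$.

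Since $T=-T$, we have $\mathbb E[\ell_y(t)U(g)]=0$. Differentiating $\mathbb E[\ell_y(t)U(\theta t+g)]$ in $\theta$ therefore gives

$$\mathbb E[\ell_y(t)U(\rho t+g)]=\sum_{c\in\mathcal C}\int_0^\rho\!\!\int J_{y,c}(\theta,x)\,\partial_c\bar u(\Lambda x)\,dx\,d\theta\le\sum_{c\in\mathcal C}\int|\partial_c\bar u(\Lambda x)|\,d\mu_c.$$

Also $|U(x)-\ell_y(t)|\ge1-\ell_y(t)U(x)$. So Lemma 3(b) yields $\mathrm{cost}(u)\ge1$, that is, $2\,\mathrm{cut}_G(\ell_y)\ge1$.

As $1>(1+\epsilon)(1-\epsilon)$, the labelings are $(1+\epsilon)$-shattered. Their number is $\mathrm e^{\Omega(N)}=k^{\Omega(1/\epsilon^2)}$, and Lemma 2 applies. ■

In particular, no size bound $f(\epsilon)\,k^C$ with an absolute constant $C$ is possible, whatever the function $f$.

## 4. Implications for the Spectral and SDP Relaxations

Let $\mathbf d=\mathbf{A1}$, $\mathbf D=\mathrm{diag}(\mathbf d)$ and $s=\mathbf 1^\top\mathbf d$. The transductive SDP relaxations assign a unit vector $v_i$ to every point, with $v_t=y_tv_0$ on the terminals for a common unit vector $v_0$. Put

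$$Q(v)=\sum_{\{i,j\}}\mathbf A(i,j)|v_i-v_j|^2,\qquad p(v)=1-\Big|\frac1s\sum_id_iv_i\Big|^2.$$

The normalized cut relaxation of De Bie and Cristianini minimizes $Q(v)/(s\,p(v))$ subject to $p(v)>0$. The max-cut relaxation maximizes $Q(v)/4$. Restricting to $v_i=\pm v_0$ recovers the unrelaxed problems.

### 4.1 The Spectral Relaxation

Keeping only the degree-weighted sum of the unit length constraints gives the spectral relaxation

$$\mathrm{spec}_G(y)=\inf_{z_T\in\mathbb Ry}\ \frac{z^\top(\mathbf D-\mathbf A)z}{z^\top(\mathbf D-\mathbf d\mathbf d^\top/s)z},$$

where the denominator must be positive.

**Proposition 9** *For every graph and every $\lambda$, the set $\{y:\mathrm{spec}_G(y)\ge\lambda\}$ can be described in $O(k^3)$ bits.*

**Proof** Put $\mathbf M=\mathbf D-\mathbf A-\lambda(\mathbf D-\mathbf d\mathbf d^\top/s)$ and $Z=V\setminus T$. The condition says that $\mathbf M$ is positive semi-definite on the subspace $z_T\in\mathbb Ry$. The set is empty unless $\mathbf M_{ZZ}\succeq0$. In that case the Schur complement criterion reads

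$$\big|(\mathbf I-\mathbf M_{ZZ}\mathbf M_{ZZ}^+)\mathbf M_{ZT}\,y\big|^2\le0,\qquad y^\top(\mathbf M_{TT}-\mathbf M_{TZ}\mathbf M_{ZZ}^+\mathbf M_{ZT})\,y\ge0.$$

Each condition specifies the sign of a quadratic form in $y$. Quadratic forms have $2^{O(k^3)}$ sign patterns on $\{-1,1\}^k$, because the patterns correspond to the faces of an arrangement of $2^k$ hyperplanes in $\mathbb R^{k^2}$. ■

A geometric grid of thresholds then gives quality $1+\epsilon$ for all values in $[\lambda_0,\lambda_1]$, using $O\big(k^3(1+\epsilon^{-1}\log(\lambda_1/\lambda_0))\big)$ bits.

### 4.2 The SDP Relaxations

We use the following consequence of Hoeffding's inequality and a union bound. For $0<\delta<1$, there are $\lfloor\mathrm e^{\delta^2n/4}\rfloor$ vectors in $\{-1,1\}^n$ such that

$$|\langle y,c\rangle|\le\delta n\qquad\text{for all distinct }y,c.\tag{8}$$

**Theorem 10** *The transductive SDP relaxations of normalized cut and of max-cut each $(1+5\cdot10^{-5})$-shatter $2^{\Omega(k)}$ labelings. So does every cost that lies between one of these relaxations and the corresponding unrelaxed optimum.*

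The proof lets the labels switch edges of a noisy hypercube on and off. Such hypercubes are familiar from dictatorship tests (Khot et al., 2007).

**Proof** Let $n=\lfloor k/2\rfloor-1$, and take $\mathcal Y$ from (8) with $\delta=1/2$. The query $y$ gives two fixed terminals the labels $+1$ and $-1$. It gives the $j$th further pair of terminals the labels $y_j$ and $-y_j$. A leftover terminal is isolated.

*The graph.* Fix $\mathcal C\subseteq\mathcal Y$, and take $\{-1,1\}^{\mathcal C}$ as a set of *hidden* vertices. For each sign $b$, draw $j$ and a hidden vertex $x$ uniformly. Put $x'_c=b\,c_j\,\xi_c\,x_c$, where the independent signs $\xi_c$ equal $-1$ with probability $0.1$.

For every $b$ and every outcome $(j,x,x')$, of probability $\omega$, create two *middle* vertices $m_+$ and $m_-$.

- Join both to $x$ and to $x'$, with weight $\omega/2$ per edge.
- Join $m_+$ to the terminals labeled $+1$ and $-by_j$, with weight $25\omega$ per edge.
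- Join $m_-$ to the terminals labeled $-1$ and $by_j$, with weight $25\omega$ per edge.

The graph does not depend on $y$, and its total edge weight is 204.

*One switch.* We compute the contribution of one outcome to $Q$, divided by $\omega$.

If $y_j=b$, each middle vertex sees two opposite labels, so the terminal edges contribute exactly 200. The other edges contribute at least $\frac12|v_x-v_{x'}|^2$.

If $y_j=-b$, then $m_\pm$ sees the label $\pm1$ twice. Minimizing over its unit vector shows that the contribution is at least

$$\frac12\sum_\pm\Big(204-2\,\big|\pm100v_0+v_x+v_{x'}\big|\Big)\ge204-2\sqrt{10004}\ge3.96.$$

The choice $v_{m_\pm}=\pm v_0$ contributes exactly 4.

*Queries in $\mathcal C$.* Let $\mathrm{Var}(v)=1-|\mathbb E_xv_x|^2$. For $y=c\in\mathcal C$, put $v_x=x_cv_0$. Let the middle vertices copy $v_x$ when $y_j=b$, and put $v_{m_\pm}=\pm v_0$ otherwise. When $y_j=b$, we have $x'_c\ne x_c$ with probability $0.1$. So this unrelaxed solution has

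$$Q(v)=204.4,\qquad\mathrm{Var}(v)=1.\tag{9}$$

*Queries outside $\mathcal C$.* Consider the transition $x\mapsto x'$ with $b=y_j$. On the character $\prod_{c\in S}x_c$ it has eigenvalue

$$0.8^{|S|}\cdot\frac1n\sum_j\prod_{c\in S}y_jc_j.$$

This is at most $0.4$ for $|S|\in\{1,2\}$, by (8), and at most $0.512$ for $|S|\ge3$. Expanding $x\mapsto v_x$ in characters gives $\mathbb E\frac12|v_x-v_{x'}|^2\ge0.488\,\mathrm{Var}(v)$. So every SDP solution satisfies

$$Q(v)\ge203.96+0.488\,\mathrm{Var}(v).\tag{10}$$

*Normalized cut.* Add equal self-affinities to the hidden vertices, raising $s$ to a large value that does not depend on $\mathcal C$. This leaves $Q$ unchanged, and $|p(v)-\mathrm{Var}(v)|=O(1/s)$ uniformly.

By (9), the unrelaxed optimum times $s$ is at most $204.4+O(1/s)$ on $\mathcal C$. By (10) and $p\le1$, the relaxed optimum times $s$ is at least $204.448-O(1/s)$ outside $\mathcal C$.

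*Max-cut.* In place of the self-affinities, add a uniform complete graph on the hidden vertices, scaled to contribute $0.488\,\mathrm{Var}(v)$. Every original edge has exactly one middle endpoint. After negating the middle vectors, four times the objective therefore becomes

$$816-Q(v)+0.488\,\mathrm{Var}(v),$$

where $Q$ refers to the original edges. On $\mathcal C$, an unrelaxed solution attains $612.088$. Outside $\mathcal C$, every SDP solution gives at most $612.04$. This is Definition 1 with $\mathcal C$ and its complement exchanged.

For large $s$, both ratios exceed $1+5\cdot10^{-5}$. ■

A table with one entry per labeling has $2^k$ entries, so the exponent in Theorem 10 is optimal up to a constant factor.

### 4.3 Can the Reduction Be Chosen in Advance?

In the reduced programs of De Bie and Cristianini, the label matrix has the form $\mathbf{RMR}^\top$. Its diagonal constraints are aggregated by $\mathbf W$, as equalities or inequalities. We impose the labels by requiring its terminal block to be a multiple of $yy^\top$.

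**Corollary 11** *Suppose every graph admits matrices $\mathbf W$ and $\mathbf R$, independent of the labels and with at most $m$ columns each, for which the reduced optimum is within a factor $1+10^{-5}$ of the SDP optimum for every labeling. Then $m\ge2^{\Omega(k)}$. This holds for both normalized cut and max-cut.*

**Proof** The reduced program is specified by $O(m^3+km)$ reals: its objective, its aggregated constraints, and the terminal rows of $\mathbf R$. The statement that it has a feasible point better than a given threshold is an existential formula of size $(m+k)^{O(1)}$.

By Theorem 10, the resulting concept class shatters $2^{\Omega(k)}$ labelings. The theorem of Goldberg and Jerrum gives $(m+k)^{O(1)}\ge2^{\Omega(k)}$. ■

## 5. Conclusions

The dependence of the spectral relaxation on the labels has a short description. For the minimum cut, the flow relaxation and the SDP relaxations, no description of size $\mathrm{poly}(k/\epsilon)$ exists in general. For flows, this remains true at every constant quality, and up to quality $(\log k)^{1/4-o(1)}$.

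These are worst-case results. The graphs are very large and contain very small weights, so the bounds do not conflict with those expressed in terms of integer terminal capacities. They also leave room for reductions chosen after the labels are seen.

We have not settled whether *cut* sparsifiers of some fixed constant quality can have polynomial size. Theorem 8 shows that the exponent must grow at least as $1/\epsilon^2$, and we know of no matching upper bound. For flow sparsifiers of polynomial size, the best quality lies between $(\log k)^{1/4-o(1)}$ and $O(\log k/\log\log k)$.

## Appendix A. Proof of Lemma 7

Put $\delta=1/200$. Let $\mathcal Y_0$ consist of $\lfloor\mathrm e^{\delta^2N/4}\rfloor$ vectors as in (8), scaled to unit length. Draw $t_1,\dots,t_{k/2}$ independently from $\mathcal N(0,\mathbf I_N)$, and put $T=\{\pm t_j\}$. Almost surely, none is orthogonal to a member of $\mathcal Y_0$.

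Fix $c\in\mathcal Y_0$. We show that (6) and (7) hold together with probability at least $1/2$, even with the maximum taken over $\mathcal Y_0\setminus\{c\}$. Some choice of $T$ is then good for half of $\mathcal Y_0$, and we take that half as $\mathcal Y$.

A standard Gaussian $g_1$ satisfies $\mathbb E\min\{1,|g_1|\}>0.6$. By Chebyshev's inequality, (6) fails with probability at most $50/k$. For (7), fix $\theta\le\rho$ and split $J$ into its mean and its fluctuation.

*The mean.* Let $t,g$ be independent standard Gaussian vectors, and let $f_\theta$ be the density of $x=\theta t+g$. Then

$$\mathbb EJ_{y,c}(\theta,x)=f_\theta(x)\,\mathbb E[\ell_y(t)\langle c,t\rangle\mid x].$$

Given $x$, we have $t=\theta x/(1+\theta^2)+z$, with $z\sim\mathcal N(0,\mathbf I/(1+\theta^2))$. The component of $z$ orthogonal to $y$ is centered and conditionally independent of $\ell_y(t)$. So for $y\ne c$,

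$$\big|\mathbb E[\ell_y(t)\langle c,t\rangle\mid x]\big|\le\frac{\theta|\langle c,x\rangle|}{1+\theta^2}+\delta.$$

Integrating gives

$$\int\max_{y\ne c}|\mathbb EJ_{y,c}(\theta,x)|\,dx\le\rho+\delta.\tag{11}$$

*The fluctuation.* Consider $M$ functions $f_y$ with $|f_y|\le f$, and $n$ independent samples. Symmetrization and the sub-Gaussian maximal inequality (Boucheron et al., 2005) give

$$\mathbb E\max_y\Big|\frac1n\sum_{j=1}^nf_y(t_j)-\mathbb Ef_y\Big|\le2\sqrt{\frac{2\ln(2M)\,\mathbb Ef^2}{n}}.$$

Apply this separately to the points $t_j$ and to the points $-t_j$, with $n=k/2$ and $f(t)=|\langle c,t\rangle|\,\varphi(x-\theta t)$. Since $\ln(2|\mathcal Y_0|)\le N$,

$$\mathbb E\max_y|J_{y,c}-\mathbb EJ_{y,c}|\le4\sqrt{N/k}\,(\mathbb Ef^2)^{1/2}.$$

By the Cauchy–Schwarz inequality,

$$\int(\mathbb Ef^2)^{1/2}dx\le\Big(\int\frac{\mathbb Ef^2}{\varphi(x)}\,dx\Big)^{1/2}=\Big(\mathbb E\langle c,t\rangle^2\mathrm e^{\theta^2|t|^2}\Big)^{1/2}=(1-2\theta^2)^{-(N+2)/4}.$$

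The last expression is at most $\mathrm e^{\rho^2(N+2)}\le2k^{1/8}$. Moreover $N\le\sqrt k\ln k$. The expected integrated fluctuation is therefore at most $8k^{-1/8}\sqrt{\ln k}$, which is below $1/200$ for large $k$.

Combining this with (11), the left side of (7) has expectation at most $3\rho/200$. By Markov's inequality, (7) fails with probability at most $0.24$. Finally, $0.24+50/k<1/2$ for large $k$. ■
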